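# Odd Cycles and the Acceleration of Dual Block-Coordinate Forward-Backward Algorithms by Ordering and Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual block-coordinate forward-backward algorithm computes the proximity operator of a sum of convex functions $h_j\circ A_j$ by updating one dual block at a time. We determine the best worst-case rate obtainable by choosing the order of the blocks and stepsizes in $]0,2]$, with the exact block preconditioners $A_jA_j^\top$. The answer depends on the graph joining $i$ and $j$ when $A_iA_j^\top\neq0$. After at most $k$ activations of each block, the squared primal error, normalized by the size of the initial dual level set, is of order $1/k^2$ if this graph is bipartite with at least one edge, and of order $1/k$ if it contains an odd cycle. The second lower bound is our main result. It holds on quadratic problems with blocks of dimension four, even when the order and the stepsizes are chosen with full knowledge of the solution. In contrast, when all blocks are scalar, a randomized noncyclic order achieves $O(1/k^2)$ in expectation for every matrix, with a constant which depends on the matrix but not on the functions.

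**Keywords** Proximity operator · Duality · Block-coordinate approach · Over-relaxation · Dykstra's algorithm · Lower bounds

## 1 Introduction

Variational models in image and video restoration often combine several nonsmooth penalties, each composed with a linear operator. The proximity operator of their sum must then be computed iteratively, and both speed and memory matter. Abboud, Chouzenoux, Pesquet, Chenot and Laborelli [1] proposed a dual block-coordinate forward-backward algorithm for this task. It extends Dykstra's algorithm [4] and stores a single copy of each dual block. Its stepsizes may come arbitrarily close to 2, and its blocks may be visited in varying orders and with different frequencies. It is natural to ask how much speed this freedom can provide.

For general convex functions, the standard guarantee for block descent is an $O(1/k)$ decay of the objective gap after $k$ sweeps [3,14]. The rate $O(1/k^2)$ is usually obtained by adding momentum variables, as in [5] for two blocks and in [10] for random sampling. For linear systems, relaxation alone can suffice. Young [20] proved that over-relaxation replaces the condition number by its square root for suitably ordered matrices with a bipartite graph, a condition known as Property A. Kahan [12] obtained a similar result for Stieltjes matrices. Related results for two subspaces or two least-squares blocks appear in [9,13], and projected over-relaxation was studied in [7]. Adaptive selection of the blocks has also been investigated [8].

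These works do not determine whether a suitable order can compensate for the absence of Property A. Oracle lower bounds [19] cannot settle the question, since they also apply to momentum methods. The lower bound of [16] concerns a fixed cyclic order and standard stepsizes.

The main contribution of this paper is a lower bound valid for all orders. We consider Algorithm (37) of [1], in which every function is handled in the dual, with exact block preconditioners and stepsizes in $]0,2]$. Errors are normalized by the size of the initial dual level set.

- If the interaction graph is allowed to contain an odd cycle, the worst-case squared error is of order $1/k$. For each $k$, a single quadratic problem is slow for all orders and stepsizes simultaneously. The result therefore covers random, greedy and learned rules, as well as line searches within $]0,2]$.
- Bipartite graphs admit the rate $1/k^2$. Property A is thus necessary and sufficient for acceleration on all problems with a given interaction graph.
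- If all blocks are scalar, a randomized noncyclic order achieves $O(1/k^2)$ in expectation for every matrix, with a matrix-dependent constant.

The last result shows that the freedom in the order is substantial, so a lower bound must control much more than cyclic sweeps. We do this through a rigidity property of sequences of approximate reflections.

Section 2 formulates the problem. Section 3 constructs accelerated schedules, and Sect. 4 proves the lower bound and the resulting dichotomy. Section 5 treats Dykstra's algorithm and total variation. Section 6 lists the questions which remain open.

## 2 Problem Statement

### 2.1 Optimization Background

Let $\tilde x\in\mathbb R^N$. For $j\in\{1,\dots,J\}$, let $A_j\in\mathbb R^{M_j\times N}$, and let $h_j$ be a proper lower-semicontinuous convex function on $\mathbb R^{M_j}$ with conjugate $h_j^*$. We seek

$$\hat x=\operatorname*{argmin}_x\ \sum_{j=1}^Jh_j(A_jx)+\tfrac12\|x-\tilde x\|^2 .$$

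Let $A$ be the matrix with block rows $A_j$, and set $x(y)=\tilde x-A^\top y$ for $y=(y^j)_{1\le j\le J}$. The dual problem is to minimize

$$\Phi(y)=\tfrac12\|x(y)\|^2+\sum_{j=1}^Jh_j^*(y^j).$$

We write $D_j=A_jA_j^\top$, $D=\operatorname{Diag}(D_1,\dots,D_J)$ and $\|y\|_D^2=\langle y,Dy\rangle$. The dual gap is $\varepsilon(y)=\Phi(y)-\inf\Phi$.

**Assumption 1** Each $D_j$ is invertible, $\Phi$ has a minimizer, and the starting point $y_0$ is such that

$$R^2=\varepsilon(y_0)+\sup\{\operatorname{dist}_D(y,\operatorname{Argmin}\Phi)^2:\ \Phi(y)\le\Phi(y_0)\}$$

is finite and positive.

For every minimizer $\hat y$, the optimality conditions give $\hat x=x(\hat y)$ and

$$\|x(y)-\hat x\|^2\le2\varepsilon(y).\tag{1}$$

At iteration $n$, the algorithm selects a block $j=j_n$, a stepsize $\gamma_n>0$ and a symmetric matrix $B_n\succeq D_j$. With $x_n=x(y_n)$, it computes

$$y_{n+1}^j=\operatorname*{argmin}_v\ h_j^*(v)-\langle A_jx_n,v\rangle+\frac1{2\gamma_n}\|v-y_n^j\|_{B_n}^2\tag{2}$$

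and leaves the other blocks unchanged. By Moreau's decomposition, this is the update of [1, Algorithm (37)]. The optimality condition for (2) yields

$$\Phi(y_{n+1})\le\Phi(y_n)-\Big(\frac1{\gamma_n}-\frac12\Big)\|y_{n+1}-y_n\|_D^2 .\tag{3}$$

### 2.2 Schedules and Worst-Case Error

**Definition 1** A *schedule* is a finite sequence $(j_n,\gamma_n,B_n)$. Its *cost* is the largest number of times that any one block is activated. It is *admissible* if $\gamma_n\in\,]0,2]$ and $B_n=D_{j_n}$ for all $n$.

**Definition 2** Let $G$ be a graph on $\{1,\dots,J\}$. The class $\mathcal P(G)$ consists of all problems, in any dimensions, which satisfy Assumption 1 and in which $A_iA_j^\top=0$ whenever $i\ne j$ are not adjacent in $G$. We set

$$e_G(k)=\sup_{\mathcal P(G)}\ \inf\ \frac{\|x_n-\hat x\|^2}{R^2},$$

where the infimum is over all admissible schedules of cost at most $k$, and $x_n$ is the final iterate.

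Since the infimum is inside the supremum, the schedule may depend on all the data, including the solution. By (3), $\Phi$ does not increase along an admissible schedule.

## 3 Accelerated Schedules

### 3.1 Two Colors

The following estimate is a tool for the rest of the section. Its order is that obtained with momentum in [5], and its proof adapts the Lyapunov argument of [2,11].

**Lemma 1** *Let $U_1,U_2$ be disjoint sets of blocks, neither of which contains an edge of $G$, and let $T\ge1$. For $n=1,\dots,2T$, update all blocks of $U_1$ if $n$ is odd, and all blocks of $U_2$ if $n$ is even. Use the preconditioners $D_j$ and the stepsizes*

$$\gamma_n=\frac{n}{\lfloor n/2\rfloor+1}\quad(n<2T),\qquad\gamma_{2T}=1.$$

*This admissible schedule maps $y\in\operatorname{dom}\Phi$ to a point $y^+$ such that*

$$\Phi(y^+)\le\Phi(z)+\frac{\|y-z\|_D^2}{2T^2}$$

*for every $z$ which agrees with $y$ outside $U_1\cup U_2$.*

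*Proof* Assume $\Phi(z)<+\infty$. We use the variables

$$w^1=\sum_{j\in U_1}A_j^\top(y^j-z^j),\qquad w^2=-\sum_{j\in U_2}A_j^\top(y^j-z^j).$$

On each color, this change of variables is an isometry for $\|\cdot\|_D$. We have

$$\Phi-\Phi(z)=\tfrac12\|w^1-w^2\|^2+\psi_1(w^1)+\psi_2(w^2),$$

where $\psi_1,\psi_2$ are convex, possibly extended-valued, and vanish at $0$. We omit their indices, which are determined by their arguments.

Let $w_0,w_1$ be the initial values of $w^1,w^2$, and let $w_{n+1}$ be the value produced at stage $n$. Then

$$w_{n+1}+\gamma_ng_n=\gamma_nw_n-(\gamma_n-1)w_{n-1},\qquad g_n\in\partial\psi(w_{n+1}).$$

Set $t_n=\lfloor n/2\rfloor+1$, $c_n=t_nt_{n-1}$ and $v_{n+1}=t_nw_{n+1}-(t_n-1)w_n$. Since $t_n+t_{n-1}-1=n$, for $n<2T$ we obtain

$$v_{n+1}=v_n-ng_n,\qquad nv_{n+1}=c_nw_{n+1}-c_{n-2}w_{n-1}-n(t_n-1)g_n.$$

Consequently,

$$\tfrac12\|v_{n+1}\|^2-\tfrac12\|v_n\|^2=-\langle g_n,c_nw_{n+1}-c_{n-2}w_{n-1}\rangle+n\big(t_n-1-\tfrac n2\big)\|g_n\|^2.$$

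The last term is nonpositive. As $c_n\ge c_{n-2}\ge0$, the subgradient inequalities at $0$ and $w_{n-1}$ bound the right-hand side by $c_{n-2}\psi(w_{n-1})-c_n\psi(w_{n+1})$. Summing, with $c_{-1}=c_0=0$ and $v_1=w_1$, gives

$$\tfrac12\|Tw_{2T}-(T-1)w_{2T-1}\|^2+T^2\psi(w_{2T})+T(T-1)\psi(w_{2T-1})\le\tfrac12\|w_1\|^2.$$

The last stage is an exact minimization. Comparing its output with $(1-1/T)w_{2T-1}$ and using convexity shows that $T^2(\Phi(y^+)-\Phi(z))$ is at most the left-hand side. □

### 3.2 Graphs Close to Bipartite

We next combine short schedules acting on subsets of the blocks. Let $\Phi(y)\le\Phi(y_0)$, let $\hat y$ be the minimizer nearest to $y$, and set $d=\hat y-y$, so that $\|d\|_D\le R$. For $\lambda\in[0,1]^J$, write $\lambda d=(\lambda_jd^j)_j$. Convexity gives

$$\Phi(y+\lambda d)\le\Phi(y)+\sum_j\lambda_j\chi_j+\tfrac12\|A^\top(\lambda d)\|^2,\qquad\sum_j\chi_j=-\varepsilon(y)-\tfrac12\|A^\top d\|^2,\tag{4}$$

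where $\chi_j=h_j^*(\hat y^j)-h_j^*(y^j)-\langle A_jx(y),d^j\rangle$.

**Lemma 2** *Let $c\in\,]0,1]$, $K\ge1$ and $T_*\in[1,+\infty]$. Suppose that, for every positive integer $T\le T_*$, there is a random admissible schedule of cost at most $T$, called a round, such that*

$$\mathbb E\,\varepsilon(y^+)\le(1-\theta)\varepsilon(y)+\frac{K\theta^2R^2}{T^2}\tag{5}$$

*whenever $\Phi(y)\le\Phi(y_0)$ and $\theta\in[0,c]$. Then, for every $k\ge1$, a concatenation of independent rounds of total cost at most $k$ achieves*

$$\mathbb E\,\varepsilon\le C(c,K)\,R^2\Big(\frac1{k^2}+\frac1{T_*k}\Big).$$

*Proof* Fix $m\geq1$ with $(1-c)^m\le1/8$. If $k<4m$, the empty schedule suffices. Otherwise, let $T$ be the largest power of two not exceeding $\min\{T_*,k/(4m)\}$.

Run $m$ rounds with each of the parameters $t=1,2,4,\dots,T$. The group with parameter $t$ turns an expected gap $\bar\varepsilon$ into one of at most $\bar\varepsilon/8+KR^2/t^2$. By induction, the expected gap after this phase is at most $2KR^2/T^2$. The cost so far is at most $k/2$.

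Now run $\lfloor k/(2T)\rfloor$ rounds with parameter $T$. Set $i_0=\lceil2/c\rceil$ and apply (5) with $\theta=2/(i+i_0)$ for $i=0,1,\dots$. By induction, the expected gap after $i$ rounds is at most $2i_0KR^2/(T^2(i+i_0))$. It therefore ends below $4i_0KR^2/(Tk)$, and $1/T\le2/T_*+8m/k$. □

**Proposition 1** *Let $\ell\ge3$ be odd. Suppose that the vertices of $G$ have labels $c_j\in\mathbb Z/\ell\mathbb Z$ which differ by $\pm1$ along every edge. Then, for an absolute constant $C$,*

$$e_G(k)\le C\Big(\frac1{k^2}+\frac1{\ell k}\Big).$$

*Proof* We use a partition of unity, as in domain decomposition [17]. Draw $r$ uniformly in $\mathbb Z/\ell\mathbb Z$. The blocks whose label is not $r$ form a bipartite graph, to which we apply Lemma 1.

The weights $\lambda_j=1-\cos(2\pi(c_j-r)/\ell)$ vanish on the frozen blocks. They satisfy $\mathbb E\lambda_j=1$ and $\mathbb E\lambda_i\lambda_j=1+\frac12\cos(2\pi(c_i-c_j)/\ell)$. Hence

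$$\mathbb E\|A^\top(\lambda d)\|^2=\Big(1+\tfrac12\cos\frac{2\pi}\ell\Big)\|A^\top d\|^2+\sin^2\Big(\frac\pi\ell\Big)\|d\|_D^2.$$

For $\theta\le1/2$, take $z=y+\theta\lambda d$ in Lemma 1. By (4),

$$\mathbb E\,\varepsilon(y^+)\le(1-\theta)\varepsilon(y)+\frac{\theta^2R^2}2\Big(\frac{\pi^2}{\ell^2}+\frac3{2T^2}\Big).$$

Lemma 2 applies with $c=1/2$, $K=6$ and $T_*=\ell$, and (1) concludes the proof. □

### 3.3 Scalar Blocks

Assume now that $M_j=1$ for every $j$, with no restriction on $G$. Let $\mathcal S$ be the family of nonempty sets $S$ such that the rows $(A_j)_{j\in S}$ have rank at least $|S|-1$. In this subsection, $C$ denotes constants which depend only on $A$.

**Lemma 3** *Let $S\in\mathcal S$. Let $y^+$ result from $y\in\operatorname{dom}\Phi$ by $T$ cyclic sweeps over $S$, with preconditioners $D_j$ and stepsize $2T/(T+2)$. For every $z\in\operatorname{dom}\Phi$ which agrees with $y$ outside $S$,*

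$$\Phi(y)-\Phi(z)\le C\big(\Phi(y)-\Phi(y^+)\big)+\frac{C\|y-z\|_D^2}{T^2}.$$

*Proof* Restrict all vectors and matrices to $S$. Set $P=A^\top$ and write $P^\top P=D+L+L^\top$, with $L$ strictly lower triangular. Let $y_i$ be the point after $i$ sweeps, and set

$$d_i=y_i-y_{i-1},\qquad f_i=y_i-z,\qquad\Delta=\Phi(y)-\Phi(y^+).$$

By (3), $\sum_i\|d_i\|^2\le CT\Delta$. Thus $\rho=\max_i\|f_i\|$ satisfies $\rho^2\le C(\|f_0\|^2+T^2\Delta)$.

Let $H=D/2+L^\top$. The optimality conditions for one sweep give $(H-D/T)d_i\in\partial\Phi(y_i)$, and therefore

$$\Phi(y_i)-\Phi(z)+\tfrac12\|Pf_i\|^2\le\langle(H-D/T)d_i,f_i\rangle.\tag{6}$$

Since $H+H^\top=P^\top P$ and $\dim\ker P\le1$, the bilinear form of $H$ vanishes on $\ker P\times\ker P$. Hence there are matrices $Y,Z$ such that

$$\langle Hd,f\rangle=\langle Yd,Pf\rangle+\langle Pd,Zf\rangle\quad\text{for all }d,f.$$

Set $\tau_i=\min\{i,T+1-i\}/(T+1)$, $f_{T+1}=f_T$ and $d_{T+1}=0$. Summation by parts gives

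$$\begin{aligned}\sum_{i=1}^T\tau_i^2\langle Pd_i,Zf_i\rangle&=-\tau_1^2\langle Pf_0,Zf_1\rangle+\sum_{i=1}^T\langle Pf_i,Z(\tau_i^2f_i-\tau_{i+1}^2f_{i+1})\rangle\\&\le\frac{C\rho^2}{T^2}+C\sum_{i=1}^T\tau_i\|Pf_i\|\Big(\|d_{i+1}\|+\frac\rho T\Big).\end{aligned}$$

Multiply (6) by $\tau_i^2$ and sum. The inequality $ab\le a^2/4+b^2$ absorbs the terms containing $\tau_i\|Pf_i\|$ into the left-hand side. This leaves

$$\sum_i\tau_i^2\big(\Phi(y_i)-\Phi(z)\big)\le C\Big(\sum_i\|d_i\|^2+\frac{\rho^2}T\Big)\le C\Big(T\Delta+\frac{\|f_0\|^2}T\Big).$$

The claim follows from $\Phi(y_i)\ge\Phi(y)-\Delta$ and $\sum_i\tau_i^2\ge T/C$. □

**Theorem 1** *Suppose that all blocks are scalar. For every $k\geq1$, there is a random admissible schedule of cost at most $k$, whose law depends only on $A$ and $k$, such that*

$$\mathbb E\|x_n-\hat x\|^2\le\frac{C(A)R^2}{k^2}$$

*for all $(h_j)$, $\tilde x$ and $y_0$ satisfying Assumption 1.*

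*Proof* We use a conformal decomposition [15], a device applied to constrained coordinate descent in [18]. With $d$ as in (4), consider the pointed polyhedron

$$\{v:\ A^\top v=A^\top d,\ \ v^j\in\mathbb R_+d^j\text{ for all }j\}.$$

It contains $d$. The supports of its nonzero vertices and of its extreme rays belong to $\mathcal S$. Express $d$ as a convex combination of vertices plus a nonnegative combination of extreme rays, and group the terms by support.

We obtain $d=\sum_{S\in\mathcal S}\lambda_Sd$, where $\lambda_S\in[0,1]^J$ is supported in $S$ and $\sum_S\lambda_{S,j}=1$ whenever $d^j\ne0$. Moreover, $A^\top(\lambda_Sd)=\mu_SA^\top d$ with $\mu_S\ge0$ and $\sum_S\mu_S\le1$. By (4), for $t\in[0,1]$,

$$\sum_S\big(\Phi(y)-\Phi(y+t\lambda_Sd)\big)\ge t\,\varepsilon(y),\qquad\sum_S\|\lambda_Sd\|_D^2\le R^2.$$

Define a round by drawing $S$ uniformly in $\mathcal S$ and running the sweeps of Lemma 3. Summing that lemma over $S$, with $z=y+t\lambda_Sd$, yields

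$$t\,\varepsilon(y)\le C|\mathcal S|\big(\varepsilon(y)-\mathbb E\,\varepsilon(y^+)\big)+\frac{Ct^2R^2}{T^2}.$$

This is (5) with $\theta=t/(C|\mathcal S|)$ and $T_*=+\infty$. Lemma 2 and (1) give the result. □

## 4 Lower Bound Analysis

The schedules above gain speed from steps which are nearly reflections and dissipate little of the dual objective. We now construct a problem on an odd cycle in which such steps cannot produce sustained motion.

Throughout this section, $\ell\ge3$ is odd and block indices are taken modulo $\ell$. We write $X\lesssim Y$ when $X\le\ell^{C}Y$ for an absolute constant $C$.

### 4.1 A Quadratic Model

Let $y^j=(v_j,u_j)\in\mathbb C^2$, identified with $\mathbb R^4$. Set $s_j=v_j-u_j$, $\omega=e^{\mathrm i\pi/\ell}$, and

$$q(y)=\sum_j\Big(2\cos(\pi/\ell)|v_j|^2-2\operatorname{Re}(\omega\bar v_jv_{j+1})\Big)+\sum_j|u_{j+1}-u_j|^2.$$

The first sum is a circulant form with eigenvalues $2\cos(\pi/\ell)-2\cos((2m+1)\pi/\ell)\ge0$. Therefore

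$$\nu(y)=\Big(q(y)+\sum_j|s_j|^2\Big)^{1/2}$$

is a seminorm. It is unchanged when the same constant is added to all the $u_j$ and $v_j$. We have $|s_j|\le\nu$ and $|u_j-u_0|\le\sqrt\ell\,\nu$. Also,

$$\|d\|\le\nu(d)\le2\|d\|\quad\text{if }d\text{ is supported in one block.}\tag{7}$$

Let $g_j=(r_j,r_j')$ be the gradient of $\nu^2/2$ with respect to block $j$:

$$\begin{aligned}r_j&=-\omega(v_{j+1}-v_j)-\bar\omega(v_{j-1}-v_j)+s_j,\\r_j'&=-(u_{j+1}-u_j)-(u_{j-1}-u_j)-s_j.\end{aligned}$$

Define the linear forms $a_j,b_j$ by

$$r_j=-(\omega a_j+\bar\omega b_j),\qquad r_j'=-(a_j+b_j).$$

Since $|\omega-\bar\omega|\ge4/\ell$, we have $|a_j|+|b_j|\lesssim\|g_j\|\lesssim|a_j|+|b_j|$. Substituting $v=u+s$ shows that

$$a_j=u_{j+1}-u_j+\alpha_j,\qquad b_j=u_{j-1}-u_j+\beta_j,\tag{8}$$

where $\alpha_j,\beta_j$ are linear forms in $s$ with coefficients of modulus $\lesssim1$. In particular,

$$\sigma_j=a_j+b_{j+1}=\alpha_j+\beta_{j+1}$$

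depends only on $s$.

Two further relations will be needed. First, $\sum_j(r_j+r_j')=0$ gives $\sum_jb_j=-\omega\sum_ja_j$, so that

$$(1-\omega)\sum_ja_j=\sum_j\sigma_j,\qquad|1-\omega|\ge2/\ell.\tag{9}$$

Second,

$$\max_j(|a_j|+|b_j|)\lesssim\nu\lesssim\max_j(|a_j|+|b_j|).\tag{10}$$

The left inequality holds because the Hessian of $\nu^2/2$ has norm at most 6. The right one follows from $\nu^2=\sum_j\langle g_j,y^j-(u_0,u_0)\rangle$ and $\|y^j-(u_0,u_0)\|\lesssim\nu$.

### 4.2 Rigidity of Approximate Reflections

**Definition 3** A finite sequence $(y_n)$ is a *pseudo-orbit* with errors $e_n\ge0$ if each increment $d_n=y_{n+1}-y_n$ is supported in one block $j$, satisfies $|s_j(d_n)|\le e_n$, and is of one of the following types:

- a *small step*, for which $\|d_n\|\le e_n$;
- a *flip at $j$*, for which $\|g_j(y_n+d_n/2)\|\le e_n$.

An error-free flip at $j$ requires $a_j=b_j$ and reverses both signs. The proof below shows that long motion forces every $\sigma_j$ to be small. The numbers $a_j$ must then be nearly equal up to sign, and their sum must be nearly zero. Since $\ell$ is odd, they must all be small.

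**Lemma 4** *Every pseudo-orbit satisfies, independently of its length and of the order of its blocks,*

$$|u_0(y_n)-u_0(y_0)|\lesssim\nu(y_0)+\sum_{m<n}e_m.$$

*Proof* For every step,

$$\|d_n\|\le\nu(y_n)+\nu(y_{n+1}),\qquad|\nu(y_{n+1})-\nu(y_n)|\le2e_n.\tag{11}$$

The first inequality follows from (7), as does the second for a small step. For a flip, use the first inequality together with

$$\nu(y_{n+1})^2-\nu(y_n)^2=2\langle g_j(y_n+d_n/2),d_n^j\rangle.$$

At the midpoint of a flip at $j$, both $|a_j|$ and $|b_j|$ are $\lesssim e_n$. By (8), $a_j-b_j$ depends on block $j$ only through $s_j$. Hence, for such a flip,

$$|a_j(y_n)+a_j(y_{n+1})|+|b_j(y_n)+b_j(y_{n+1})|+|a_j(y_n)-b_j(y_n)|\lesssim e_n.\tag{12}$$

We claim that there is $K\lesssim1$ such that

$$\nu(y_0)=1\ \text{ and }\ \sum_me_m\le K^{-2}\quad\Longrightarrow\quad|u_0(y_n)-u_0(y_0)|\le K\ \text{ for all }n.\tag{13}$$

Suppose that (13) fails for some $K\ge8\ell$. The implicit constants in Steps 1–3 do not depend on $K$.

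Subtract a constant so that $u_0(y_0)=0$, and stop at the first index $\bar n$ for which $|u_0|>K$. By (11), $\nu\le2$ throughout. Thus

$$|u_j-u_0|\le2\ell,\qquad\|d_n\|\le2\ell,\qquad|u_j|\le2K,$$

and $a_j,b_j,\alpha_j,\beta_j,\sigma_j$ all have modulus $\lesssim1$. A superscript $0$ will indicate a value at $y_0$.

*Step 1: an approximate invariant.* By (8), the following two expressions coincide:

$$I_j=\sigma_j(2u_{j+1}+\alpha_j)-a_j^2=\sigma_j(2u_j+\beta_{j+1})-b_{j+1}^2.$$

Here the squares are complex squares. At every step, $\alpha_j$, $\beta_{j+1}$ and $\sigma_j$ change by $\lesssim e_n$.

At a flip at $j$, the variable $u_{j+1}$ is fixed and, by (12), $a_j^2$ changes by $\lesssim e_n$. At a flip at $j+1$, the same statements hold for $u_j$ and $b_{j+1}^2$. At any other step, $u_j$ and $u_{j+1}$ change by at most $e_n$.

In each case, one of the two expressions shows that $I_j$ changes by $\lesssim Ke_n$. Summing gives, for $n\le\bar n$,

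$$\big|a_j(y_n)^2-(a_j^0)^2-2\sigma_j^0\big(u_{j+1}(y_n)-u_{j+1}^0\big)\big|\lesssim K^{-1}.\tag{14}$$

At $\bar n$, we have $|u_{j+1}-u_{j+1}^0|\ge K-4\ell\ge K/2$. Therefore $|\sigma_j^0|\lesssim K^{-1}$, and then $|\sigma_j(y_n)|\lesssim K^{-1}$ for all $n\le\bar n$.

*Step 2: comparison of neighboring edges.* Let $n_1\le\bar n$ be the first index for which $|u_0|>5\ell$. Up to $n_1$, we have $|u_j|\le9\ell$, so (14) gives

$$|a_j(y_n)^2-(a_j^0)^2|\lesssim K^{-1}\qquad(n\le n_1).\tag{15}$$

By time $n_1$, every $u_j$ has moved by more than $\ell$. Small steps account for at most $K^{-2}$ of this displacement. Hence every block has undergone a flip before $n_1$.

Just before such a flip at $j$, (12) and Step 1 give

$$|a_j+a_{j-1}|=|a_j-b_j+\sigma_{j-1}|\lesssim K^{-1}.$$

Together with (15), this implies $|(a_j^0)^2-(a_{j-1}^0)^2|\lesssim K^{-1}$ for every $j$. Thus $|(a_j^0)^2-(a_0^0)^2|\lesssim K^{-1}$, and there are signs $\eta_j\in\{-1,1\}$ such that

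$$|a_j^0-\eta_ja_0^0|\lesssim K^{-1/2}.$$

*Step 3: parity.* By (9) and Step 1, $|\sum_ja_j^0|\lesssim K^{-1}$. Since $\ell$ is odd, $|\sum_j\eta_j|\ge1$. It follows that $|a_0^0|\lesssim K^{-1/2}$.

The same bound then holds for every $a_j^0$ and every $b_{j+1}^0=\sigma_j^0-a_j^0$. By (10), $1=\nu(y_0)\lesssim K^{-1/2}$. This is impossible when $K$ is a sufficiently large fixed power of $\ell$, which proves (13).

*Step 4: arbitrary errors.* Cut a general pseudo-orbit into consecutive pieces. A piece starting at $y_m$ ends as soon as the sum $\Sigma$ of its errors exceeds $K^{-2}\nu(y_m)$.

Before the last step of the piece, $u_0$ moves by at most $K\nu(y_m)\le K^3\Sigma$. This follows from (13) by homogeneity, or from (11) if $\nu(y_m)=0$. By (11), the last step has length at most

$$2\nu(y_m)+4\Sigma\le(2K^2+4)\Sigma.$$

A final unfinished piece contributes at most $K\nu(y_m)\le K(\nu(y_0)+2\sum_ne_n)$. Adding these bounds proves the lemma. □

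### 4.3 Main Results

We state the lower bound for a wider class of schedules than the admissible ones. To account for stepsizes larger than 2, set

$$W_n=\sum_{m<n}\max\Big\{0,\frac12-\frac1{\gamma_m}\Big\}\,\|x_{m+1}-x_m\|^2.$$

This quantity vanishes when all stepsizes lie in $]0,2]$.

**Theorem 2** *There is an absolute constant $p$ with the following property. Suppose that $G$ contains a cycle of odd length $\ell$, and let $k\ge1$ and $\Lambda\ge1$. Then $\mathcal P(G)$ contains a problem with $y_0=0$, whose blocks on the cycle have dimension four and quadratic functions $h_j^*$, such that*

$$\|x_n-\hat x\|^2+W_n\ge\frac{R^2}{\Lambda\,\ell^p\,k}$$

*for every schedule of cost at most $k$ with $\gamma_m>0$ and $D_{j_m}\preceq B_m\preceq\Lambda D_{j_m}$.*

*Proof* Give each block outside the cycle its own primal coordinate and the function $h_j=0$. These dual blocks remain zero and can be ignored.

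On the cycle, let $\mu\in\,]0,1]$, and choose an invertible $4\ell\times4\ell$ matrix $A$ such that

$$\|A^\top y\|^2=q(y)+\mu\|y\|^2.$$

Since $q$ couples only neighboring blocks, $A_iA_j^\top=0$ for nonadjacent $i\ne j$. Moreover, $I\preceq D_j\preceq3I$.

Set $h_j^*(y^j)=\frac12|s_j|^2$ and $\tilde x=A^\top\mathbf 1$, where $\mathbf 1$ is the point with $u_j=v_j=1$ for all $j$. Then

$$\Phi(y)=\tfrac12\nu(y)^2+\tfrac\mu2\|y-\mathbf 1\|^2.$$

Hence $\hat y=\mathbf 1$, $\hat x=0$, $\Phi(0)=\mu\ell$, and $R^2\le7\ell$.

If $W_n\ge\mu\ell$, then $W_n\ge\mu R^2/7$, which suffices for the value of $\mu$ chosen below. Assume from now on that $W_n<\mu\ell$. By (3), $\Phi(y_m)\le2\mu\ell$, and thus $\|y_m-\mathbf 1\|\le2\sqrt\ell$ for all $m\le n$.

Consider step $m$, with block $j$ and block increment $d$. Let $F$ be the Hessian of $h_j^*$, which has norm 2, and set $\delta=1/\gamma_m-1/2$. At the midpoint $\bar y=(y_m+y_{m+1})/2$, the optimality condition for (2) reads

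$$\nabla_j\Phi(\bar y)=-\Big(\frac{B_m-D_j}{\gamma_m}+\delta D_j+\frac F2\Big)d.\tag{16}$$

Define

$$E_m=\Big\langle d,\Big(\frac{B_m-D_j}{\gamma_m}+|\delta|D_j+\frac F2\Big)d\Big\rangle\ge0.$$

Since $\Phi$ is quadratic, $\Phi(y_{m+1})-\Phi(y_m)=\langle\nabla_j\Phi(\bar y),d\rangle$. Consequently,

$$\sum_{m<n}E_m=\Phi(y_0)-\Phi(y_n)+2W_n\le3\mu\ell.$$

We claim that $(y_m)$ is a pseudo-orbit with errors

$$e_m=\sqrt{3\Lambda E_m}+2\mu\sqrt\ell.$$

First, $|s_j(d)|^2=\langle d,Fd\rangle\le2E_m$. If $\gamma_m<1$, then $\delta>1/2$ and $\|d\|^2\le2E_m$, so the step is small.

If $\gamma_m\ge1$, the norms of the three positive semidefinite matrices defining $E_m$ sum to at most $3\Lambda$. By (16) and the Cauchy–Schwarz inequality, $\|\nabla_j\Phi(\bar y)\|\le\sqrt{3\Lambda E_m}$. As $g_j(\bar y)=\nabla_j\Phi(\bar y)-\mu(\bar y-\mathbf 1)^j$, the step is a flip. This proves the claim.

There are at most $\ell k$ steps on the cycle, and $\nu(y_0)=0$. Lemma 4 gives

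$$|u_0(y_n)|\lesssim\sum_{m<n}e_m\le3\ell\sqrt{\Lambda k\mu}+2\ell^{3/2}k\mu.$$

Choose $\mu=\ell^{-p'}/(\Lambda k)$, with $p'$ a sufficiently large absolute constant. Then $|u_0(y_n)|\le1/2$, and

$$\|x_n-\hat x\|^2\ge\mu\|y_n-\mathbf 1\|^2\ge\frac\mu4\ge\frac{\mu R^2}{28\ell}.$$

The result follows with $p=p'+5$. □

**Theorem 3** *Let $G$ have at least one edge, and let $k\ge1$.*

1. *If $G$ is bipartite, then*
$$\frac1{192k^2}\le e_G(k)\le\frac1{k^2}.$$
2. *Otherwise, let $\ell$ be the length of a shortest odd cycle. Then*
$$\frac1{\ell^pk}\le e_G(k)\le\frac{C(J)}k.$$

*Proof* In the bipartite case, the upper bound follows from (1) and Lemma 1, with $T=k$ and $z$ the nearest minimizer.

For the lower bound, use two adjacent scalar blocks and make the others inactive as before. With $\sin\vartheta=1/(8k)$, set

$$A_1=(\cos\vartheta,\sin\vartheta),\qquad A_2=(-\cos\vartheta,\sin\vartheta),\qquad\tilde x=(0,2\sin\vartheta).$$

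Let $h_1,h_2$ be the indicator function of $\{0\}$, and let $y_0=0$. Then $\hat x=0$ and $R^2\le3$. Since $\|x_n\|\le2\sin\vartheta$, each step changes $y^1+y^2$ by at most $4\sin\vartheta$. After at most $2k$ steps, $y^1+y^2\le1$. The second coordinate of $x_n$ is therefore at least $1/(8k)$.

In the nonbipartite case, the lower bound is Theorem 2 with $\Lambda=1$. The upper bound is the standard one for exact minimization over a uniformly random block [14]. It also follows from (4) and Lemma 2 with $T_*=1$, $c=1/J$ and $K=J$. □

**Remark 1** When $G$ is the cycle of odd length $\ell$, Proposition 1 and Theorem 3 place $k\,e_G(k)$ between $\ell^{-p}$ and $C/\ell$ for $k\ge\ell$. The best possible gain on a long odd cycle is therefore polynomial in its length. We have not optimized $p$.

## 5 Application to Dykstra's Algorithm and Total Variation

### 5.1 Three Functions

When $A_j=B_n=I$, iteration (2) is the relaxed form of Dykstra's algorithm. For two functions, Lemma 1 gives a squared error of at most $R^2/k^2$. For three functions, the situation changes already in a fixed dimension.

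**Corollary 1** *There is $c>0$ such that, for every $k\geq1$, there are three proper lower-semicontinuous convex functions on $\mathbb R^{12}$ and a point $\tilde x$ for which relaxed Dykstra's algorithm, started at $y_0=0$, satisfies*

$$\|x_n-\hat x\|^2\ge cR^2/k$$

*for every order with at most $k$ activations of each function and all stepsizes in $]0,2]$.*

*Proof* Take the functions $h_j\circ A_j$ from Theorem 2 with $\ell=3$ and $\Lambda=1$. Their conjugates equal $h_j^*(v)$ at $A_j^\top v$ and are infinite outside the range of $A_j^\top$. The change of variables $y^j\mapsto A_j^\top y^j$ identifies the two iterations and preserves $R$. □

The video model in [1, Sect. 5.4] has three identity operators when Algorithm (37) is used. For that family of operators, with $B_j=I$ on these three blocks, ordering and stepsizes in $]0,2]$ therefore cannot improve the rate $1/k$ uniformly over the functions $h_j$. This does not assert that the particular functions of [1] attain the worst case.

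### 5.2 Diagonal Preconditioners and $\ell_1$ Penalties

For three blocks, a separate example of growing dimension covers $\ell_1$ penalties and arbitrary diagonal preconditioners. It uses the bottleneck argument behind conductance bounds for Markov chains [6].

**Proposition 2** *For every $k\geq1$, there is a total variation problem on a tree, with $J=3$, $D_j=2I$, $h_j=\lambda\|\cdot\|_1$ and $y_0=0$, such that*

$$\|x_n-\hat x\|^2\ge\frac{R^2}{144k}$$

*for every schedule of cost at most $k$ with $\gamma_n\in\,]0,2]$ and diagonal matrices $B_n\succeq2I$. The same holds when each $h_j$ is the indicator function of $\{0\}$.*

*Proof* Choose $m\in[4k,8k]$ of the form $2^t-1$. Join the roots of two complete binary trees, each with $m$ vertices, by an edge. Partition the edges into three matchings, and let $A_j$ be the difference operator of the $j$th matching. Let $\tilde x$ equal $1$ on one binary tree and $-1$ on the other, and take $\lambda\ge m$.

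On each edge, the solution of $A^\top\hat y=\tilde x$ has modulus equal to the number of vertices in the subtree cut off by that edge. This number is at most $m$. Hence $\hat y$ is dual feasible and $\hat x=0$.

Similarly, each entry of $y-\hat y$ is, up to sign, the sum of $x(y)$ over the corresponding subtree. The subtrees at depth $i$ are disjoint and have at most $2^{-i}m$ vertices each. By the Cauchy–Schwarz inequality, $\|y-\hat y\|^2\le2m\|x(y)\|^2$. Since $\Phi(0)=m$, we obtain $R^2\le9m^2$.

An update of an edge $\{a,b\}$ transfers the amount $\tau(x_a-x_b)$ from $a$ to $b$, for some $\tau\in[0,1]$. Indeed, the projection onto $[-\lambda,\lambda]$ can only shorten the dual step. Thus $\|x_n\|_\infty\le1$, and each activation transfers at most 2 across the central edge.

After at most $k$ activations of that edge, the sums of $x_n$ over the two halves still have modulus at least $m/2$. Therefore

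$$\|x_n\|^2\ge\frac m2\ge\frac{R^2}{18m}\ge\frac{R^2}{144k}.\qquad\square$$

**Remark 2** The same proof applies when every edge is a separate scalar block, in which case $J<16k$. The constant $C(A)$ in Theorem 1 must therefore grow at least linearly with $J$ on some matrices.

## 6 Conclusion

With exact block preconditioners and stepsizes in $]0,2]$, the dual block forward-backward algorithm can be accelerated on all problems with a given interaction graph if and only if that graph is bipartite. In the presence of an odd cycle, the worst-case rate remains $1/k$ however the order and the stepsizes are selected. Scalar blocks escape this obstruction for each fixed matrix.

Several questions remain open. For stepsizes larger than 2, Theorem 2 gives only a trade-off with $W_n$ and does not exclude acceleration. It also does not cover nondiagonal preconditioners with unbounded $\Lambda$. Finally, the constant obtained in Theorem 1 involves the possibly exponential size of $\mathcal S$, and its optimal dependence on the matrix is unknown.
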